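\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\BDC}{BDC}
\DeclareMathOperator{\Ch}{\mathsf{Ch}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Bin}{Bin}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

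\begin{document}
\title{On the Approximate Symmetries of the Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetry of a channel is a relabeling of its inputs whose effect can be reproduced by relabeling its outputs. The binary deletion channel has four, generated by complementation and reversal. In this paper, we ask whether new ones appear when a small constant error in total variation is allowed. For every deletion probability in $(0,1)$ and every $\eta>0$, we show that there is an $\eps>0$ with the following property. At all large blocklengths $n$, every symmetry with average error at most $\eps$ is within $\exp((\ln n)^{6/7})=n^{o(1)}$ edits of a single one of the four, on all but an $\eta$ fraction of the inputs. The number of edits cannot be lowered to $o(\log n)$. It follows that any group of such approximate symmetries has at least $2^{n-n^{o(1)}}$ orbits. The proof rests on the fact that the sender and receiver of a random string cannot agree on a location far from its ends.
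\end{abstract}

\begin{IEEEkeywords}
channel symmetries, rigidity, deletion channel, trace reconstruction.
\end{IEEEkeywords}

\section{Introduction}
Symmetry does much of the work in the analysis of the binary symmetric channel (BSC), where any input can be carried to any other by a map that commutes with the noise. Pernice \cite{pernice}, using the channel groups of Polyanskiy \cite{polyanskiy}, proposed the lack of such maps as an explanation for the difficulty of the binary deletion channel (BDC). He conjectured that complementation and reversal generate all of its symmetries, and proved this among permutations of the indices. In his definition, one relabeling of the outputs serves all input lengths. A symmetry must then preserve inclusions between the supports of output distributions, so it is an automorphism of the subsequence order. Those automorphisms are known \cite{est}, and the conjecture follows.

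This argument is fragile, because supports depend on outputs of exponentially small probability. For coding purposes, a map that commutes with the channel up to total variation error $0.001$ on each codeword is almost as useful as an exact symmetry: it turns a code into another whose error probability is within $0.001$ of the first. There are also plausible candidates, such as
\[
uv\;\longmapsto\; vu,\qquad |u|=|v|=n/2.
\]
The receiver could imitate this map if it knew where the output of $u$ ends, which is only $O(\log n)$ bits of information. One might hope to supply that information for free, by cutting at a recognizable landmark rather than at the midpoint. So we ask: \emph{does the deletion channel have approximate symmetries that are far from all of its exact ones?}

In this paper, we show that on typical inputs it does not. For every fixed deletion probability in $(0,1)$ and all large $n$, a symmetry with a small enough constant error is within $n^{o(1)}$ edits of one of the four exact symmetries on most inputs (Theorem~\ref{thm:main}). The allowed error does not shrink with $n$. The hypothesis concerns a single blocklength, and only needs to hold on average over uniform inputs. Some edits must be allowed: we exhibit approximate symmetries that are $\Omega(\log n)$ edits away from all four exact ones on almost every input.

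We know of no earlier work on this question. The closest results concern trace reconstruction, which corresponds to the case where the outputs are not relabeled at all. In that case, the theorem of Chase and Peres \cite{chaseperes} bounds the number of edits by a small constant times $n$. The difficulty here is that the outputs may be relabeled arbitrarily. Spectral rigidity arguments for memoryless sources appear in the study of secure non-interactive simulation \cite{snir,snis}.

Several of our tools are borrowed. The alignment test is a variant of that of Holden, Pemantle and Peres \cite{hpp}. The generating function method comes from \cite{dos,np}, and its use for substrings from \cite{cdlss,chase}. Commutation relations for insertion and deletion operators, like the one we use, appear in \cite{ds,elt}. Bounding agreement probabilities by hypercontractivity follows \cite{bm}.

\section{Definitions}
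\subsection{Notation and Elementary Definitions}
We write bits as elements of $\XX=\{\pm1\}$, and let $\XX^*$ be the set of finite strings. We put $x_i^j=x_i\cdots x_j$ and $x_{>i}=x_{i+1}x_{i+2}\cdots$. Substrings are contiguous. The edit distance $\ed(x,x')$ is the least number of insertions, deletions and substitutions that turn $x$ into $x'$, and $\TV$ is the total variation distance between the laws of two random variables.

The deletion probability $d\in(0,1)$ is fixed, and $p=1-d$. The random string $\BDC x$ is obtained by deleting each bit of $x$ independently with probability $d$. Constants $c,C>0$ and implied constants may depend on $d$, and may change from line to line.

Throughout, $X$ is uniform on $\XX^n$ and $Y=\BDC X$. We let $\gamma(j)$ be the position in $X$ from which $Y_j$ came, and $\bar\gamma(i)$ the number of surviving bits of $X_1^i$. Given $\gamma$, the string $Y$ is uniform among strings of its length. We will need to run the channel both forwards and backwards, and the next definition covers both directions.

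\begin{defn}
A \emph{run} on an infinite string $x$ consists of a walk $0=\omega(0)\le\omega(1)\le\cdots$ with i.i.d.\ increments and an output $Z=Wx$. Here $Z_j=x_{\omega(j)}$ if $\omega(j)>\omega(j-1)$, and otherwise $Z_j$ is a fresh uniform bit. In a \emph{deletion run}, the increments are geometric on $\{1,2,\dots\}$ with mean $1/p$. In an \emph{insertion run}, they are Bernoulli$(p)$. In both cases we call the mean increment $1/\kappa$.
\end{defn}

\begin{rem}\label{rem:reverse}
Given $X$, the pair $(\gamma,Y)$ is the beginning of a deletion run on any infinite extension of $X$. Given $Y=y$, the pair $(\bar\gamma,X)$ is the first $n$ steps of an insertion run on any extension of $y$, conditioned on $\omega(n)=|y|$. If $||y|-pn|\le a_0\sqrt n$, this conditioning multiplies the probability of an event determined by the first $t$ steps by at most $C(a_0)\sqrt t$. Indeed, the conditioning event has probability of order $n^{-1/2}$, and for $t\le n/2$ it has probability $O(n^{-1/2})$ given any first $t$ steps.
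\end{rem}

\subsection{Approximate Symmetries}
\begin{defn}
A bijection $g$ of $\XX^n$ is an \emph{$\eps$-symmetry} of a binary channel $\Ch$ if there is a bijection $h$ of $\XX^*$ such that
\[
2^{-n}\sum_{x\in\XX^n}\TV(\Ch gx,\;h\Ch x)\le\eps .
\]
\end{defn}
For the BDC, this says exactly that $\TV((gX,hY),(X,Y))\le\eps$. The case $\eps=0$ is the condition of \cite{pernice} at one blocklength.

We let $\GG$ be the group of order four generated by $x\mapsto-x$ and reversal. Each $\sigma\in\GG$ is a $0$-symmetry of the BDC, with $h=\sigma$. Replacing $(g,h)$ by $(g\sigma,h\sigma)$ does not change the error.

\section{Rigidity Theorem}
Put $\Delta_n=\exp((\ln n)^{6/7})$.

\begin{thm}\label{thm:main}
For every $d\in(0,1)$ and $\eta>0$, there are $\eps>0$ and $n_0$ such that the following holds. If $n\ge n_0$ and $g$ is an $\eps$-symmetry of the BDC on $\XX^n$, then for some $\sigma\in\GG$,
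\[
\pr\big(\ed(gX,\sigma X)\le\Delta_n\big)\ge1-\eta .
\]
\end{thm}

Our proof does not give explicit values for $\eps$ and $n_0$. The conjecture in \cite{pernice} was stated in terms of orbits, and the theorem gives a robust version of that statement.

\begin{cor}
For every $d,\eta\in(0,1)$ there is $\eps>0$ such that the following holds for large $n$. If $G$ is a group of permutations of $\XX^n$ whose elements are all $\eps$-symmetries of the BDC, then all but an $\eta$ fraction of the strings lie in orbits of size $n^{O(\Delta_n)}$. In particular, $G$ has at least $2^{n-n^{o(1)}}$ orbits.
\end{cor}
\begin{proof}
Let $B(x)$ be the set of strings within $\Delta_n$ edits of $\GG x$, so that $|B(x)|\le n^{O(\Delta_n)}$. Apply the theorem with $\eta/2$ and average over $g\in G$. By Markov's inequality, for all but an $\eta$ fraction of the strings $x$, at least half of the orbit of $x$ lies in $B(x)$.
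\end{proof}

\subsection{Three Ingredients}
The theorem follows from three statements, which are proved in the appendix. The first identifies $\sigma$ from the first few bits.

\begin{prop}\label{prop:prefix}
Consider a sequence of $\eps$-symmetries $g$ of the BDC, with output maps $h$, along which $n\to\infty$ and $\eps\to0$. After replacing each $(g,h)$ by $(g\sigma,h\sigma)$ for a suitable $\sigma\in\GG$, we have for every fixed $t$
\[
\pr\big((gX)_1^t=X_1^t\ \text{ and }\ (hY)_1^t=Y_1^t\big)\to1.
\]
\end{prop}

The second says that there are no common landmarks away from the ends.

\begin{lem}\label{lem:landmark}
For all integer-valued functions $a$ on $\XX^n$ and $b$ on $\XX^*$, and all $t\ge2$,
\[
\pr\big(t\le a(X)\le n-t,\ \ \gamma(b(Y))=a(X)\big)\le Ct^{-c}.
\]
\end{lem}

The third will show that, if $g$ ever departs substantially from the identity, then the places where it does so yield common landmarks. We find these places with a greedy procedure. Say that a position $i$ has \emph{scale} $r$ if $2^r\le i<2^{r+1}$, and put $\Theta_r=\lceil\exp(r^{5/6})\rceil$. Note that $\Theta_{r+1}/\Theta_r\to1$.

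\begin{defn}
The \emph{scan} of two strings $(x,x')$ with $x_1=x'_1$ uses one pointer in each string, both starting at $0$. Advance them together as long as the next bits exist and agree. The bits passed form a \emph{block}. If the pointers are now at $i$ and $i'$, call $i$ a \emph{fault} and $i'$ its \emph{partner}. Let $r$ be the scale of $i$ and $\Theta=\Theta_r$. Stop if either
\begin{enumerate}
\item[(A)] the next $\Theta^7$ bits of $x$ and the next $\Theta^7$ bits of $x'$ (or as many as remain) have no common substring of length $\Theta^2$; or
\item[(B)] there have now been $\Theta^3$ faults of scale $r$.
\end{enumerate}
Otherwise, skip to just before such a common substring, chosen by a fixed rule, and repeat. If $x_1\neq x_1'$, we declare that there are no faults.
\end{defn}

For large $r$, up to any fault of scale $r$ there are at most $\Theta_r^4$ faults, and each pointer has skipped at most $\Theta_r^{11}$ bits.

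\begin{prop}\label{prop:detect}
Fix either type of run. For every large $r$, there is a set of infinite strings, called \emph{$r$-typical}, of uniform measure at least $1-4^{-r}$, with the following property. Suppose $x,x'$ are $r$-typical and their scan stops at a fault of scale $r$. Then there are an event $\EE$ for a run $(\omega,Z)$ on $x$ and an event $\EE'$ for a run $(\omega',Z')$ on $x'$, each determined by the first $3^r$ steps and of probability at least $1-4^{-r}$, such that whenever both hold:
\begin{enumerate}
\item both walks satisfy
\begin{equation}\label{eq:reg}
|\omega(j+t)-\omega(j)-t/\kappa|\le r^2\sqrt t\qquad(0\le j\le j+t\le3^r);
\end{equation}
\item for some fault $i$ of scale $r$, the word $V_i=(Z_j:|\omega(j)-i|\le\Theta_r^8)$ is not a substring of the first $3^r$ bits of $Z'$.
\end{enumerate}
\end{prop}

The two runs in this proposition may be coupled in any way.

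\subsection{Proof of the Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem fails for some $\eta$, there is a sequence of counterexamples with $n\to\infty$ and $\eps\to0$. Normalize it by Proposition~\ref{prop:prefix}, and put $X'=gX$, $Y'=hY$ and $\rho=\lfloor\Delta_n/3\rfloor$. It suffices to show that $\pr(\ed(X,X')>3\rho)\to0$. Note that $\Theta_r\le\rho^{o(1)}$ for all $r\le\log_2n$.

Given $(X',Y')=(x',y')$, draw $\gamma'$ from the conditional law of $\gamma$ given $(X,Y)=(x',y')$, or arbitrarily if that law is undefined. Then $(X',Y',\gamma')$ is within $\eps$ of $(X,Y,\gamma)$ in total variation. Fix a large $a_0$, and then a large $r_0$. We claim that the following events all hold, outside a probability whose $\limsup$ can be made arbitrarily small by these choices.

\emph{(E1) Both pairs $(X,X')$ and $(Y,Y')$ agree on their first $2^{r_0}$ bits.} This is Proposition~\ref{prop:prefix}. Thus all faults have scale at least $r_0$.

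\emph{(E2) Each of $X,X',Y,Y'$ has an infinite extension that is $r$-typical for all $r\ge r_0$.} Here we use deletion runs for $X,X'$ and insertion runs for $Y,Y'$. The failure probability is $O(4^{-r_0})+\eps$. We fix in advance one such extension of each string that has one, and continue the runs of Remark~\ref{rem:reverse} on these extensions with independent randomness.

\emph{(E3) We have $|Y'|=|Y|$ and $||Y|-pn|\le a_0\sqrt n$, and at least $p\rho/2$ of the last $\rho$ bits of $X$ survive.} Only the first assertion needs proof. Let $Q(y)=\pr(Y=y)=2^{-|y|}\pr(\Bin(n,p)=|y|)$. Since $\sum_y|Q(hy)-Q(y)|\le2\eps$, the ratio $Q(Y')/Q(Y)$ tends to $1$ in probability. With high probability both lengths are within $n^{2/3}$ of $pn$. In that range each additional bit multiplies $Q$ by $1/2+o(1)$, so the lengths are equal.

\emph{(E4) If $i\le n-\rho$ is a fault of $(X,X')$ of scale $r\ge r_0$, and $j$ is a fault of $(Y,Y')$, then $|\gamma(j)-i|>\Theta_r^9$.} The faults of $(X,X')$ are functions of $X$ alone, and those of $(Y,Y')$ are functions of $Y$ alone. A violation at scale $r$ has $j\le\gamma(j)<2^{r+2}$. So it is specified by $\Theta_r^{O(1)}$ choices: the ranks of the two faults in their scans, and the offset $\gamma(j)-i$. By Lemma~\ref{lem:landmark}, the failure probability is at most
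\[
\sum_{r_0\le r\le\log_2n}\Theta_r^{O(1)}\min(2^r,\rho)^{-c}\le C2^{-cr_0/2}+o(1).
\]

\emph{(E5) For each of the two pairs of extensions, if its scan stops at a scale $r\ge r_0$, then the corresponding runs satisfy $\EE$ and $\EE'$.} Since $g$ is a bijection, each of $X,X'$ determines the pair $(X,X')$, and hence the events. Conditioning on $X$ shows that $\EE$ fails with probability at most $4^{-r_0}$. The same bound would hold for $\EE'$ if $(X',Y',\gamma')$ had exactly the law of $(X,Y,\gamma)$, so it holds up to an additive $\eps$. For $(Y,Y')$ we argue in the same way with $h$, on the event that the length is within $a_0\sqrt n$ of $pn$. Remark~\ref{rem:reverse} gives the bound $C(a_0)2^{-r_0}+\eps$.

Now assume (E1)--(E5). Let $i^*$ and $j^*$ be the last faults of $(X,X')$ and $(Y,Y')$. Suppose for contradiction that $i^*\le n-\rho$. There are two cases, according to which scan stops first.

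\begin{enumerate}
\item Suppose $\gamma(j^*)>i^*$. Let $r$ be the scale of $i^*$ and $\Theta=\Theta_r$. The scan of $(X,X')$ never sees the end of either string, so it is also the scan of their extensions. Proposition~\ref{prop:detect} for deletion runs gives a fault $i\le i^*$ and a substring $V_i$ of $Y$. By (E4), no fault of $(Y,Y')$ lies in $V_i$, and $j^*$ lies after it. By (E4) and \eqref{eq:reg}, each fault before $V_i$ is at least $c\Theta^9$ positions before it, while the skip following that fault has length $O(\Theta^7)$. So $V_i$ lies inside one block of the scan of $(Y,Y')$. It therefore occurs in $Y'$ at a position $O(2^r)$, contradicting the proposition.

\item Suppose $\gamma(j^*)\le i^*$. Let $r$ be the scale of $j^*$ and $\Theta=\Theta_r$. By (E3), $j^*\le|Y|-p\rho/2$ and $|Y'|=|Y|$, so the scan of $(Y,Y')$ is also the scan of their extensions. Proposition~\ref{prop:detect} for insertion runs gives a fault $j\le j^*$ and a substring $V_j$ of $X$. By \eqref{eq:reg}, $V_j$ lies within $O(\Theta^8)$ of $\gamma(j)$, and $\gamma(j)$ has scale $r+O(1)$. By (E4), every fault of $(X,X')$ is at distance at least $\Theta^9/2$ from $\gamma(j)$. In particular, $i^*$ lies after $V_j$. As before, $V_j$ lies inside one block, so it occurs in $X'$ at a position $O(2^r)$. This is again a contradiction.
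\end{enumerate}

Hence $i^*>n-\rho$. Matching the blocks of the scan gives $\ed(X,X')\le2\rho+\rho^{o(1)}\le3\rho$.
\end{proof}

\section{Examples and Conjecture}
\subsection{Binary Symmetric Channel \cite{polyanskiy}}
Every translation and every permutation of the indices is an exact symmetry of the BSC, so all inputs lie in one orbit even at $\eps=0$. The analogue of Lemma~\ref{lem:landmark} fails completely for this channel: every index is a common landmark.

\subsection{Binary Deletion Channel}
The BDC does have approximate symmetries that move almost every string. They come from the familiar fact that the length of a long constant stretch is hard to read from the output \cite{mpv}.

\begin{prop}\label{prop:example}
For every $d\in(0,1)$ and $\eps>0$, there are $c>0$ and, for all large $n$, an $\eps$-symmetry $g$ of the BDC such that $\min_{\sigma\in\GG}\ed(gX,\sigma X)\ge c\ln n$ with probability $1-o(1)$.
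\end{prop}
\begin{proof}
Let $v=\lfloor\frac13\log_2n\rfloor$ and $t=\lceil c\ln n\rceil$. A \emph{site} is a maximal stretch of $+1$'s followed by a maximal stretch of $-1$'s, of lengths $v$ and $v+1$ in either order. Let $g$ exchange the two lengths at the first $t$ sites, or at all sites if there are fewer. This is an involution that changes one bit per modified site.

The output is a function of the numbers of survivors in the maximal constant stretches, and these numbers are independent. The $\chi^2$-divergence of $\Bin(v,p)$ from $\Bin(v+1,p)$ is $p/(d(v+1))$. By Pinsker's inequality, $\TV(\BDC gx,\BDC x)=O(\sqrt{t/v})$ for every $x$. For small $c$ this is at most $\eps$, so we can take $h$ to be the identity.

Let $w=\lceil5\log_2n\rceil$. Sites have density of order $n^{-2/3}$. So with high probability $X$ has at least $t$ sites, all more than $2w$ away from each other and from the ends. Also, by a union bound, with high probability no word of length $w$ occurs twice in $X$, or in both $X$ and $\sigma X$ for some $\sigma\ne1$. Then the $t$ words of $gX$ of length $w+1$ that end at a changed bit are disjoint and absent from $X$, so $\ed(gX,X)\ge t$. For $\sigma\neq1$ we have $\ed(gX,\sigma X)\ge\lfloor n/w\rfloor-t$.
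\end{proof}

Thus the best bound in Theorem~\ref{thm:main} lies between order $\log n$ and $\Delta_n$. The edits in this example are nearly invisible to the receiver. We expect that this is always so, but we have not proved it.

\begin{conj}
In Theorem~\ref{thm:main}, one can also conclude that $2^{-n}\sum_x\TV(\BDC gx,\BDC\sigma x)\le\eta$.
\end{conj}

\begin{thebibliography}{99}
\bibitem{pernice} F. Pernice, ``On the symmetries of the deletion channel,'' arXiv:2202.03633, 2022.
\bibitem{polyanskiy} Y. Polyanskiy, ``Saddle point in the minimax converse for channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{est} P. L. Erd\H{o}s, P. Sziklai, and D. C. Torney, ``A finite word poset,'' \emph{Electron. J. Combin.}, vol. 8, no. 2, R8.
\bibitem{chaseperes} Z. Chase and Y. Peres, ``Approximate trace reconstruction of random strings from a constant number of traces,'' preprint, 2021.
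\bibitem{snir} P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. Prabhakaran, and M. A. Rehan, ``Secure non-interactive reduction and spectral analysis of correlations,'' in \emph{EUROCRYPT}, 2022.
\bibitem{snis} H. Amini Khorasgani, H. K. Maji, and H. H. Nguyen, ``Secure non-interactive simulation: Feasibility and rate,'' in \emph{EUROCRYPT}, 2022.
\bibitem{hpp} N. Holden, R. Pemantle, and Y. Peres, ``Subpolynomial trace reconstruction for random strings and arbitrary deletion probability,'' in \emph{COLT}, 2018.
\bibitem{dos} A. De, R. O'Donnell, and R. A. Servedio, ``Optimal mean-based algorithms for trace reconstruction,'' in \emph{STOC}, 2017.
\bibitem{np} F. Nazarov and Y. Peres, ``Trace reconstruction with $\exp(O(n^{1/3}))$ samples,'' in \emph{STOC}, 2017.
\bibitem{cdlss} X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, ``Polynomial-time trace reconstruction in the smoothed complexity model,'' arXiv:2008.12386, 2020.
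\bibitem{chase} Z. Chase, ``Separating words and trace reconstruction,'' in \emph{STOC}, 2021.
\bibitem{ds} A. B. Dieker and F. V. Saliola, ``Spectral analysis of random-to-random Markov chains,'' \emph{Adv. Math.}, vol. 323, 2018.
\bibitem{elt} C. Even-Zohar, T. Lakrec, and R. J. Tessler, ``Spectral analysis of word statistics,'' preprint, 2020.
\bibitem{bm} A. Bogdanov and E. Mossel, ``On extracting common random bits from correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{mpv} A. McGregor, E. Price, and S. Vorotnikova, ``Trace reconstruction revisited,'' in \emph{ESA}, 2014.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{bourgain} J. Bourgain, ``On the distribution of the Fourier spectrum of Boolean functions,'' \emph{Israel J. Math.}, vol. 131, 2002.
\bibitem{fkn} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, 2002.
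\bibitem{bek} P. Borwein, T. Erd\'elyi, and G. K\'os, ``Littlewood-type problems on $[0,1]$,'' \emph{Proc. London Math. Soc.}, vol. 79, 1999.
\end{thebibliography}

\section{Appendix}
Besides standard estimates for sums of independent variables and martingales, we use four published results. Norms and Fourier coefficients on $\XX^n$ refer to the uniform measure, and a Boolean function takes values $\pm1$.

\begin{itemize}
\item \emph{Hypercontractivity} \cite[Ch.~9]{odonnell}. For $0\le\varrho\le1$, we have $\sum_J\varrho^{|J|}\hat f(J)^2\le\|f\|_{1+\varrho}^2$.
\item \emph{Bourgain's theorem} \cite{bourgain}. For every $\delta>0$ and every sufficiently large $k$, a Boolean function with $\sum_{|J|>k}\hat f(J)^2\le k^{-2/3}$ has all but $\delta$ of its Fourier weight on the subsets of one set of at most $C(k,\delta)$ coordinates.
\item \emph{The FKN theorem} \cite{fkn}. A Boolean function with Fourier weight at least $1-\delta$ on singletons is within $O(\sqrt\delta)$ in $L^2$ of some $\pm x_i$.
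\item \emph{The Borwein--Erd\'elyi--K\'os bound} \cite[Thm.~5.1]{bek}. If $f$ is analytic on the open unit disk, $|f(z)|\le1/(1-|z|)$ and $|f(0)|=1$, then $\sup_{[1-\theta,1)}|f|\ge e^{-C/\theta}$ for $0<\theta\le1$.
\end{itemize}

\subsection{No Common Landmarks}
\begin{proof}[Proof of Lemma~\ref{lem:landmark}]
Let $\alpha_i=\pr(a(X)=i)$, and let $\beta_{jm}$ be the fraction of $y\in\XX^m$ with $b(y)=j$. For $t\le i\le n-t$, put
\[
\pi_{ijm}=\pr(\gamma(j)=i,\,|Y|=m)=p\,\pr(\Bin(i-1,p)=j-1)\,\pr(\Bin(n-i,p)=m-j).
\]

First consider the at most $t^{1/4}$ indices with $\alpha_i\ge t^{-1/4}$. Each contributes at most
\[
\pr(\gamma(b(Y))=i)=\sum_{j,m}\pi_{ijm}\beta_{jm}\le\sum_m\max_j\pi_{ijm}.
\]
The local bound $\pr(\Bin(N,p)=s)\le CN^{-1/2}e^{-c(s-pN)^2/N}$ gives $\pi_{ijm}\le C(i(n-i))^{-1/2}e^{-c(m-pn)^2/n}$. So the last sum is $O(t^{-1/2})$, and these indices contribute $O(t^{-1/4})$ in total.

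For the other indices, let $\varrho=(1+p)/2$. Call $(i,j,m)$ \emph{balanced} if $j-1\le\varrho(i-1)$ and $m-j\le\varrho(n-i)$. Since $a(X)$ is independent of $\gamma$, unbalanced triples contribute $O(e^{-ct})$.

Condition on $\gamma(j)=i$ and $|Y|=m$ for a balanced triple. The set $S$ of surviving positions consists of $i$ and independent uniform subsets of prescribed sizes on its two sides. Hence $\pr(J\subseteq S)\le\varrho^{|J|-1}$ for every $J$. Let $f$ be the indicator of $\{a=i\}$. By Cauchy--Schwarz and hypercontractivity, the conditional probability that $a(X)=i$ and $b(Y)=j$ is at most
\[
\beta_{jm}^{1/2}\Big(\E_S\sum_{J\subseteq S}\hat f(J)^2\Big)^{1/2}\le\varrho^{-1/2}\beta_{jm}^{1/2}\alpha_i^{1/(1+\varrho)}\le Ct^{-c}(\alpha_i\beta_{jm})^{1/2}.
\]
Finally, $\sum_{j,m}\pi_{ijm}\le1$ and $\sum_i\pi_{ijm}\le\pr(|Y|=m)$. Thus $\sum\pi_{ijm}\alpha_i\le1$ and $\sum\pi_{ijm}\beta_{jm}\le1$, and Cauchy--Schwarz gives $\sum\pi_{ijm}(\alpha_i\beta_{jm})^{1/2}\le1$.
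\end{proof}

\subsection{The First Few Bits}
We will show that $g$ approximately preserves a certain energy, and that the end bits minimize this energy among balanced Boolean functions.

For $f:\XX^n\to\mathbb R$ and $z\in\XX^{n-1}$, let $I_af(z)$ be the average of $f$ over the two strings obtained by inserting a bit into $z$ at position $a$. Put $\partial=\frac1n\sum_{a=1}^nI_a$ and $\Inf_a(f)=\|f\|^2-\|I_af\|^2$, where $\|\cdot\|$ is the $L^2$ norm. Let $\sN$ multiply each Fourier character by its degree, and define
\[
\sD=n(1-\partial^*\partial)-\sN,\qquad \sL=\ln(1/p)\,\sN+(d/p)\,\sD .
\]
Since $\partial$ preserves degrees, $\sN$ and $\sD$ commute. Both are positive semidefinite, because
\begin{equation}\label{eq:forms}
\langle f,\sN f\rangle=\sum_a\Inf_a(f),\qquad\langle f,\sD f\rangle=\sum_a\|I_af-\partial f\|^2 .
\end{equation}
Let $\sM f(y)=\E[f(X)\mid Y=y]$, taken to be $0$ if $|y|>n$. Its adjoint is $\sM^*\phi(x)=\E\phi(\BDC x)$. Put $\sK=\sM^*\sM$.

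\begin{lem}\label{lem:spectrum}
As $n\to\infty$, $\sK-e^{-\sL}\to0$ in operator norm.
\end{lem}
\begin{proof}
Write $\sA_n=n\partial$ at length $n$. Then, on functions of $n$ bits,
\begin{equation}\label{eq:comm}
\sA_{n+1}\sA_{n+1}^*=\sA_n^*\sA_n+2n+1-\sN .
\end{equation}
Indeed, the left side sums over all ways to insert a random bit and then delete a bit. In $n+1$ of these the new bit is deleted. The others delete an old position $a$ and leave the new bit at a position $b$. Each pair $(a,b)\in\{1,\dots,n\}^2$ arises once, except that pairs with $a=b$ arise twice. The extra diagonal terms resample one coordinate, so they sum to $n-\sN$.

Let $\sN f=kf$ and $\sD f=tf$. Then $f$ has eigenvalue $n^2-kn-tn$ under $\sA_n^*\sA_n$. By \eqref{eq:comm} and downward induction on $l$, the function $\partial^{n-l}f$ is zero or has eigenvalue $l^2-kl-tn$ under $\sA_l^*\sA_l$. On outputs of length $m$ we have $\sM f=\partial^{n-m}f$. So $f$ is an eigenvector of $\sK$ with eigenvalue
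\[
\E\prod_{l=|Y|+1}^n\Big(1-\frac kl-\frac{tn}{l^2}\Big)_+ .
\]
Uniformly for bounded $k+t$, this tends to $p^ke^{-td/p}$, the eigenvalue of $e^{-\sL}$. The product is also at most $\exp(-(k+t)(n-|Y|)/n)$, so both eigenvalues are uniformly small when $k+t$ and $n$ are large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prefix}]
\emph{Step 1: $g$ almost commutes with functions of $\sL$.} Let $|f|,|\phi|\le1$. By the definition of an $\eps$-symmetry, $\|(\sM^*\phi)\circ g-\sM^*(\phi\circ h)\|_1\le2\eps$. Next, $\E[(f(X)-\sM f(Y))\phi(Y)]=0$, so $|\E[(f(gX)-\sM f(hY))\phi(hY)]|\le4\eps$. As $h$ is a bijection, $\phi\circ h$ is an arbitrary function bounded by $1$. Hence
\begin{equation}\label{eq:M}
\E\,|\sM(f\circ g)(Y)-(\sM f)(hY)|\le4\eps .
\end{equation}
Together, these give $\|(\sK f)\circ g-\sK(f\circ g)\|_1\le6\eps$. Since $\sK$ is a Markov operator, we may iterate, and the corresponding difference for any fixed polynomial in $\sK$ tends to $0$ in $L^2$. By Lemma~\ref{lem:spectrum} and Weierstrass approximation,
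\begin{equation}\label{eq:calc}
\|(\varphi(\sL)f)\circ g-\varphi(\sL)(f\circ g)\|\to0
\end{equation}
for every fixed continuous, compactly supported $\varphi$ on $[0,\infty)$.

\emph{Step 2: the first bit.} A direct calculation on coordinate functions gives
\begin{equation}\label{eq:jacobi}
\sD x_i=c_{i-1}(x_i-x_{i-1})+c_i(x_i-x_{i+1}),\qquad c_i=i(n-i)/n .
\end{equation}
In particular, $\langle x_1,\sL x_1\rangle\le E_0:=\ln(1/p)+d/p$. Let $f=x_1\circ g$, a Boolean function of mean zero. Take a cutoff $0\le\varphi\le1$ equal to $1$ on $[0,R]$, and apply \eqref{eq:calc} to $x_1$ with $\varphi(\lambda)$ and with $\lambda\varphi(\lambda)^2$. If $R\to\infty$ slowly enough, then $\tilde f=\varphi(\sL)f$ satisfies
\begin{equation}\label{eq:energy}
\|\tilde f-f\|\to0,\qquad\langle\tilde f,\sL\tilde f\rangle\le E_0+o(1).
\end{equation}

It follows that $\|\tilde f\|^2-\|\partial\tilde f\|^2=O(1/n)$, so $\|\partial f\|\to1$. As $|\partial f|\le1$, we get $|\partial f|\to1$ in probability. On the other hand, $I_af$ vanishes on a set of measure $\Inf_a(f)$, because $f$ is Boolean. Therefore, uniformly in $a$,
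\[
\|I_a\tilde f-\partial\tilde f\|^2\ge\Inf_a(f)-o(1),\qquad\Inf_a(\tilde f)\ge\Inf_a(f)-o(1).
\]
By \eqref{eq:forms} and \eqref{eq:energy}, every set $H$ of boundedly many coordinates has $\sum_{a\in H}\Inf_a(f)\le1+o(1)$.

By \eqref{eq:energy}, the Fourier weight of $f$ above degree $k$ is at most $C/k+o(1)$. So for each $\delta>0$, Bourgain's theorem gives a bounded set $H$ with $\sum_{J\subseteq H}\hat f(J)^2\ge1-\delta$. We have just seen that $\sum_{J\subseteq H}|J|\hat f(J)^2\le1+o(1)$. Since $\hat f(\emptyset)=0$, the singletons carry weight at least $1-2\delta-o(1)$. As $\delta$ is arbitrary, the FKN theorem shows that $f$ is within $o(1)$ of some $\pm x_i$.

Now $\langle\tilde f,\sN\tilde f\rangle\ge1-o(1)$, so $\langle\tilde f,\sD\tilde f\rangle\le1+o(1)$. If $1<i<n$, then $I_{i-1},I_i,I_{i+1}$ send $x_i$ to $z_{i-1},0,z_i$. The squared distances from these three functions to any one function sum to at least $4/3$, which contradicts \eqref{eq:forms}. So $i\in\{1,n\}$. After composing with an element of $\GG$, we have $\|x_1\circ g-x_1\|\to0$.

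\emph{Step 3: further bits.} Fix $i$. By \eqref{eq:jacobi}, $x_i=P_i(\sL)x_1$ for a polynomial $P_i$ of degree $i-1$ whose coefficients converge as $n\to\infty$. Also, $\|\sL^sx_1\|$ is bounded for each fixed $s$. So for each $\delta>0$, truncating the limiting polynomial gives a fixed continuous, compactly supported $\varphi$ with $\|\varphi(\sL)x_1-x_i\|\le\delta$ for large $n$. Then \eqref{eq:calc} and Step 2 give $\|x_i\circ g-x_i\|\le2\delta+o(1)$. This proves the assertion about $g$.

Finally, $(\sM x_i)(Y)=\sum_{j\le i}\binom{i-1}{j-1}p^jd^{i-j}Y_j+o(1)$ in probability. The same holds with $hY$ in place of $Y$, since their laws are within $\eps$. By \eqref{eq:M} and the assertion about $g$, the two left sides differ by $o(1)$ in probability. This linear system is triangular with nonzero diagonal, so $\pr((hY)_j=Y_j)\to1$ for each fixed $j$.
\end{proof}

\subsection{Tests and Typical Strings}
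From now on, fix one type of run and a large $r$. We use the parameters
\begin{gather*}
T=4^r,\qquad\Theta=\Theta_r,\qquad\beta=\exp(-r^{0.81}),\qquad q=\lceil r^{1/5}\rceil,\qquad v=\lceil\sqrt r\rceil,\\
\ell=C_1rq^3,\qquad m=\lceil2\kappa\ell\rceil,\qquad k=C_2\ell,\qquad L=m+r^4,\qquad R=\lceil\ell/r\rceil .
\end{gather*}
Here $C_1$ is a large integer, and the integer $C_2\ge30$ is large enough that $\pr(\omega(m)>k)\le T^{-30}$. Thus $k$ has order $r^{8/5}$, and each of $1/\beta$, $e^{\sqrt k}$ and $k^v$ is $\Theta^{o(1)}$.

In a deletion run, the \emph{output of} $x_{s+1}^{s'}$ consists of its surviving bits. In an insertion run, it consists of the bits after the copy of $x_s$ (or from the start, if $s=0$), up to and including the copy of $x_{s'}$. For fixed $x$, disjoint substrings have independent outputs. A string \emph{passes} a set $\TT\subseteq\XX^m$ if it begins with an element of $\TT$.

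\begin{lem}\label{lem:test}
There are sets $\TT_w\subseteq\XX^m$, for $w\in\XX^\ell$, each of density at most $T^{-30}$, such that all but a $T^{-30}$ fraction of the words $w$ are \emph{testable}: with probability at least $\beta$, every infinite continuation of the output of $w$ passes $\TT_w$.
\end{lem}
\begin{proof}
First take a uniform word $u$ of length $q^3$, with output $V$. Split $u$ into $q$ equal parts, and let $s_t\in\{0,\pm1\}$ be the sign of the sum of part $t$. Put
\[
J_t=\{j\le|V|:(t-1)\kappa q^2<j\le t\kappa q^2\},\qquad\Sigma=\sum_{t=1}^qs_t\sum_{j\in J_t}V_j .
\]
Given the walk, $\E[s_tV_j]\ge c/q$ if $V_j$ is copied from part $t$, and $\E[s_tV_j]=0$ otherwise. By Chebyshev's inequality, each bit in the middle third of part $t$ is copied into $J_t$ with probability at least $p/2$. So $\E\Sigma\ge cq^2$. Since $V$ is uniform given the walk, Cauchy--Schwarz gives $\E\Sigma^2\le q\,\E|V|=\kappa q^4$.

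By the Paley--Zygmund inequality and the law of large numbers, the event $\{\Sigma\ge cq^2,\ |V|\le2\kappa q^3\}$ has probability bounded below. So it has conditional probability bounded below for a constant fraction of the words $u$, which we call \emph{good}. For a good $u$, restrict this event to its most likely output length. We obtain a set of words of one length, at most $2\kappa q^3$, which the output of $u$ hits with probability at least $q^{-4}$. By Hoeffding's inequality, this set has density at most $e^{-cq}$.

Now split $w$ into $C_1r$ pieces of length $q^3$. For large $C_1$, all but a $T^{-30}$ fraction of the words $w$ have at least $r$ good pieces. For the remaining words put $\TT_w=\emptyset$. Otherwise, select the first $\lceil Cr/q\rceil$ good pieces, and require the output of each to lie in its set. For the stretch of $w$ between each selected piece and the previous one (or the start of $w$), require the output to have one specified length, at most twice its mean. By Markov's inequality, some such length has probability at least $c/\ell$.

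The constrained output has a fixed length, at most $m$. Let $\TT_w$ consist of the words of length $m$ that have an element of each selected set at the prescribed position. Its density is at most $e^{-cCr}\le T^{-30}$ for large $C$. All the requirements are met with probability $\exp(-O((r/q)\ln r))\ge\beta$.
\end{proof}

Write $\TT_s(x)$ for the test of the word $x_{s+1}^{s+\ell}$, and call $x_{b+2}^{b+v+1}$ the \emph{label} of position $b$ in $x$. We call $x$ \emph{$r$-typical} if the following hold, where $s,s'$ range over $[0,T]$.
\begin{enumerate}
\item[(T1)] Every word $x_{s+1}^{s+\ell}$ is testable.
\item[(T2)] If $|s-s'|>k$, then $Wx_{>s'}$ passes $\TT_s(x)$ with probability at most $T^{-10}$.
\item[(T3)] For every $w\in\XX^\ell$, the positions $s$ such that $Wx_{>s}$ passes $\TT_w$ with probability more than $T^{-10}$ are covered by at most $R$ intervals of length $k$.
\item[(T4)] No word of length $k$ occurs twice in $x_1^{3T}$.
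\item[(T5)] If $U\subseteq[0,2T]$ is a union of at most $R$ intervals of length $k^2$, then fewer than $8\ell$ points of $U$ have the same label as an earlier point of $U$.
\end{enumerate}

\begin{lem}\label{lem:typical}
A uniform infinite string is $r$-typical with probability at least $1-1/T$.
\end{lem}
\begin{proof}
Union bounds show that (T1) and (T4) fail with probability $o(1/T)$.

Let $\pi(s,w)$ be the probability that a run on $x_{>s}$ passes $\TT_w$ and has $\omega(m)\le k$. It is within $T^{-30}$ of the full passing probability, and depends only on $x_{s+1}^{s+k}$. A uniform input gives a uniform output, so $\E\pi(s,w)\le T^{-30}$. Hence $\pr(\pi(s,w)>T^{-10}/2)\le2T^{-20}$. In (T2), the word defining the test is independent of $x_{s'+1}^{s'+k}$, so (T2) fails with probability $O(T^{-18})$. If (T3) fails, then some $w$ has $R$ offending positions that are at least $k$ apart. By independence, this has probability at most $2^\ell(4T^{-19})^R\le2^{-\ell}$.

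In (T5), there are at most $(2T+2)^R\le2^{3\ell}$ choices of $U$. If $U$ violates it, we can choose $t=\lceil8\ell/v\rceil$ points of $U$ whose labels occupy disjoint positions and equal the labels of earlier points of $U$. Once all $2t$ points are specified, $tv$ distinct bits are determined by earlier bits. So the probability for one $U$ is at most $|U|^{2t}2^{-tv}\le2^{-tv/2}\le2^{-4\ell}$.
\end{proof}

\subsection{Missing Substrings Are Visible}
Put $\zeta=1-1/k$. For $u\in\XX^v$ and an infinite string $x$, define
\[
\chi_u(x)=x_1x_{v+2}\,\mathbf 1[x_2^{v+1}=u],\qquad G(x;z)=\sum_{t\ge0}x_{v+3+t}z^t .
\]

\begin{lem}\label{lem:analytic}
Let $\mu$ be a finitely supported signed measure on infinite strings, of $\ell^1$ norm at most $r^3$. Suppose the signed measure it induces on the first $r^4$ output bits has $\ell^1$ norm at most $1/\Theta$. Then for all $u\in\XX^v$ and $z\in[d,\zeta]$,
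\[
\Big|\int\sum_{b\ge0}\zeta^b\chi_u(x_{>b})\,d\mu\Big|\le\Theta^{-c},\qquad
\Big|\int\sum_{b\ge0}\zeta^b\chi_u(x_{>b})G(x_{>b};z)\,d\mu\Big|\le\Theta^{-c}.
\]
\end{lem}
\begin{proof}
For $t\le v+3$, let
\[
F(z_1,\dots,z_t)=\sum_{0=i_0<i_1<\dots<i_t}\ \prod_{e=1}^tz_e^{\,i_e-i_{e-1}-1}\int x_{i_1}\cdots x_{i_t}\,d\mu .
\]
Define $\tilde F$ in the same way from the expected products of output bits. A product containing an inserted bit has mean zero, so only copied bits contribute. The probability that $Z_{b+1}$ is the copy of $x_{a+1}$ is $\binom abp^{b+1}d^{a-b}$ in a deletion run, and $\binom bap^{a+1}d^{b-a}$ in an insertion run. Its generating function in $b$ is $\xi(w)\psi(w)^a$, where
\[
(\xi,\psi)=(p,\ d+pw)\qquad\text{or}\qquad(\xi,\psi)=\Big(\frac p{1-dw},\ \frac{pw}{1-dw}\Big),
\]
respectively. Since the walk has independent increments,
\[
\tilde F(w_1,\dots,w_t)=F(\psi(w_1),\dots,\psi(w_t))\prod_e\xi(w_e).
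\]

Suppose all $|w_e|\le1-p/k$. The coefficients of $\tilde F$ that involve only the first $r^4$ bits have modulus at most $1/\Theta$, and the others at most $r^3$. So
\[
|\tilde F|\le(2k/p)^t\big(\Theta^{-1}+r^3(1-p/k)^{(r^4-t)/2}\big)=\Theta^{-1+o(1)}.
\]
As $|\xi|\ge p/2$, we get $|F|\le\Theta^{-1+o(1)}$ on $\Omega^t$, where $\Omega=\psi(\{|w|\le1-p/k\})$. The set $\Omega$ contains $[d,\zeta]$ and a fixed neighborhood of $\psi(0)\in\{0,d\}$. We also have the trivial bound $|F|\le r^3k^t=\Theta^{o(1)}$ when all $|z_e|\le\zeta$.

Fix $z_1=\zeta$, and for the second inequality also fix $z_t=z$. Call the other variables \emph{free}. Let $\tau$ map the unit disk conformally onto the disk of radius $(1+d)/2$ about $0$, with $\tau(0)=\psi(0)$. Choose constants $0<\varrho_1<\varrho_2<1$ such that $\tau(\{|s|\le\varrho_1\})\subseteq\Omega$ and $\tau(\{|s|\le\varrho_2\})$ contains the closed disk of radius $1/4$ about $0$.

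For arbitrary $|y_e|\le1$, substitute $z_e=\tau(sy_e)$ for the free variables. The resulting analytic function of $s$ is bounded by $\Theta^{-1+o(1)}$ for $|s|\le\varrho_1$, and by $\Theta^{o(1)}$ for $|s|<1$. By Hadamard's three circles theorem, it is bounded by $\Theta^{-c}$ for $|s|\le\varrho_2$, with $c$ independent of $t$. Hence $|F|\le\Theta^{-c}$ whenever the free variables have modulus at most $1/4$. By Cauchy's estimate, every Taylor coefficient in the free variables of total degree at most $v$ has modulus at most $4^v\Theta^{-c}$.

Finally, expand $\mathbf 1[x_2^{v+1}=u]=\prod_e(1+u_ex_{e+1})/2$. This writes each integral in the statement as an average of such coefficients, with signs.
\end{proof}

Below, a function on $\XX^L$ is applied to an infinite string through its first $L$ bits.

\begin{lem}\label{lem:separate}
Let $x,x'$ be $r$-typical and $S,S'\subseteq[1,T]$. Call $s\in S$ a \emph{witness} if no occurrence of $x_{s+3k+1}^{s+5k}$ in $x'$ starts within distance $2k^2$ of $S'$. Let $B$ be a set of witnesses that are more than $k$ apart. Then there is $\phi:\XX^L\to[-1,1]$, supported on words that pass $\TT_s(x)$ for some $s\in B$, such that
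\[
\sum_{a\in S}\E\phi(Wx_{>a})-\sum_{a\in S'}\E\phi(Wx'_{>a})\ge|B|/\Theta .
\]
\end{lem}
\begin{proof}
The left side is the integral of $\phi$ against a signed measure $\lambda$ on $\XX^L$. For $s\in B$, obtain $\TT_s^\circ$ from $\TT_s(x)$ by removing the tests of the other points of $B$. These sets are disjoint. So it suffices to show that $|\lambda|$ gives mass at least $1/\Theta$ to the words passing each $\TT_s^\circ$; we then take $\phi$ to be the sign of $\lambda$ on those words and $0$ elsewhere. Suppose this fails for some $s$.

Let $P(i)$ be the sum, over $a\in S$, of the probability that a run on $x_{>a}$ passes $\TT_s^\circ$ and has $a+\omega(m)=i$. Define $P'$ in the same way from $x'$, $S'$ and the same test. By (T3), each has total mass at most $Rk+1$. By the Markov property at step $m$, the measure
\[
\mu=\sum_iP(i)\,\delta_{x_{>i}}-\sum_iP'(i)\,\delta_{x'_{>i}}
\]
satisfies the hypotheses of Lemma~\ref{lem:analytic}. In the integrals of that lemma, position $b$ of $x$ has weight $\Pi(b)=\sum_{i\le b}P(i)\zeta^{b-i}$, and position $b$ of $x'$ has the analogous weight $\Pi'(b)$.

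Apply (T3) to $x$ and to $x'$ with $w=x_{s+1}^{s+\ell}$. Keep the intervals that meet $S$ and $S'$, respectively, and extend each to the right to length $k^2$. Call the resulting unions $U$ and $U'$. Then
\[
\sum_{b\notin U}\Pi(b)\le kT\big(T^{-10}+T^{-30}+\zeta^{k^2-2k}\big)\le T^{-8},
\]
and likewise for $\Pi'$ and $U'$. By (T1) and (T2), a run on $x_{>s}$ passes $\TT_s^\circ$ and has $\omega(m)\le k$ with probability at least $\beta/2$. So $\Pi(b)\ge\beta/20$ for all $b\in[s+k,s+2k]$. In particular, these points lie in $U$.

By (T5), these points have more than $k-8\ell$ distinct labels. Fewer than $8\ell$ labels are repeated on $U$ in $x$, and fewer than $8\ell$ are repeated on $U'$ in $x'$. Since $k\ge30\ell$, some $b\in[s+k,s+2k]$ has a label $u$ that occurs just once on $U$ and at most once on $U'$.

Apply Lemma~\ref{lem:analytic} with this $u$. Put $\alpha=\Pi(b)\chi_u(x_{>b})$, so that $|\alpha|\ge\beta/20=\Theta^{-o(1)}$. The first inequality forces $u$ to be the label of some $b'\in U'$. With $\alpha'=\Pi'(b')\chi_u(x'_{>b'})$, the two inequalities give
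\[
|\alpha-\alpha'|\le2\Theta^{-c},\qquad|\alpha G(x_{>b};z)-\alpha'G(x'_{>b'};z)|\le2\Theta^{-c}\qquad(z\in[d,\zeta]).
\]
Since $|G|\le k$ on this interval, we conclude that
\begin{equation}\label{eq:small}
|G(x_{>b};z)-G(x'_{>b'};z)|\le\Theta^{-c+o(1)}\qquad(z\in[d,\zeta]).
\end{equation}

The first $4k$ coefficients of $G(x_{>b};\cdot)$ contain the word $x_{s+3k+1}^{s+5k}$, and $b'$ is within $k^2$ of $S'$. As $s$ is a witness, the two series differ among these coefficients. So their difference is $2z^eH(z)$, where $e<4k$, the coefficients of $H$ lie in $\{0,\pm1\}$, and $|H(0)|=1$. Apply the Borwein--Erd\'elyi--K\'os bound to $H((1-\theta)z)$, with $\theta=k^{-1/2}$. It gives a point of $[1-2\theta,1-\theta]$ at which the difference has modulus at least $e^{-C\sqrt k}=\Theta^{-o(1)}$. This contradicts \eqref{eq:small}.
\end{proof}

\subsection{Detecting a Stopped Scan}
\begin{proof}[Proof of Proposition~\ref{prop:detect}]
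The measure of the typical set is bounded in Lemma~\ref{lem:typical}. In this proof, all faults $i$ have scale $r$, and $i'<2^{r+2}$ is the partner of $i$. The block ending at $i$ has length at least $\Theta^2/2$. Indeed, either it follows a skip made at scale at least $r-1$, or it covers all positions from $2^{r-1}+\Theta^7$ to $2^r$.

\emph{Step 1: witnesses.} Suppose the scan stops by rule (A), at the fault $i$. Let $S=(i+\Theta^7/3,\,i+2\Theta^7/3]$ and $S'=S+i'-i$. Any $\Theta^2$ consecutive points of $S$ include a witness. Otherwise the corresponding overlapping words would all occur in $x'$ near $S'$, and by (T4) at consecutive positions. They would then form a common substring excluded by (A). So we can choose a set $B$ of at least $\Theta^5/7$ witnesses that are more than $k$ apart.

Otherwise the scan stops by rule (B). Let $B$ consist of the points $i-4k$, over all $\Theta^3$ faults $i$. Let $S$ be the set of points within $k$ of some $i-4k$, and $S'$ the set of points within $k$ of some $i'-4k$. By (T4), the only occurrence of $x_{i-k+1}^i$ in the first $3T$ bits of $x'$ ends at $i'$. Since $x_{i+1}\ne x'_{i'+1}$, every point of $B$ is a witness.

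In either case, take $\phi$ from Lemma~\ref{lem:separate}, and set
\[
\Phi=\sum_{j:\,\omega(j)\in S}\phi(Z_{>j}),\qquad\Phi'=\sum_{j:\,\omega'(j)\in S'}\phi(Z'_{>j}).
\]

\emph{Step 2: the events.} Let $\EE$ be the event that \eqref{eq:reg} and the following three statements hold, where $j$ ranges over $[0,3^r-L]$.
\begin{enumerate}
\item[(i)] If $s\le T$ and $Z_{>j}$ passes $\TT_s(x)$, then $|\omega(j)-s|\le k$.
\item[(ii)] $|\Phi-\kappa\sum_{a\in S}f(a)|\le r^7\sqrt{|S|}$, where $f(a)=\E\phi(Wx_{>a})$.
\item[(iii)] For each fault $i$, some $Z_{>j}$ passes $\TT_s(x)$ for some $s\in[i-\Theta^2/2,\,i-\ell]$.
\end{enumerate}
Let $\EE'$ be the event that the analogues of \eqref{eq:reg}, (i) and (ii) hold for $x'$. Under \eqref{eq:reg}, all terms of $\Phi$ and $\Phi'$ have $j=O(2^r)$. So both events are determined by the first $3^r$ steps.

By Bernstein's inequality, \eqref{eq:reg} fails with probability at most $e^{-cr^2}$. It implies $\omega(3^r)\le T$. So by (T2) and the Markov property, (i) adds $O(T^{-8})$ to the failure probability. By (T1), applied to disjoint words in each block, (iii) adds at most $\Theta^3\exp(-\beta\Theta^2/(3\ell))$.

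For (ii), let $\nu_a=|\{j:\omega(j)=a\}|$. For $a\ge1$ these are i.i.d.\ Bernoulli or geometric variables of mean $\kappa$. Outside probability $e^{-cr^2}$, we have $\nu_a\le r^2$ for all $a\in S$, and $|\sum_{a\in S}f(a)(\nu_a-\kappa)|\le r^2\sqrt{|S|}$. Within each residue class of $j$ modulo $L$, the terms $\phi(Z_{>j})-f(\omega(j))$ at the successive times with $\omega(j)\in S$ are martingale differences bounded by $2$. By Azuma's inequality, the first $r^2|S|$ of them (padded with zeros) have a sum of modulus at most $r^2\sqrt{|S|}$, outside probability $e^{-cr^2}$. Summing over the $L\le2r^4$ classes gives (ii). Thus $\EE$ and $\EE'$ each have probability at least $1-1/T$.

On $\EE\cap\EE'$, statement (ii) and Lemma~\ref{lem:separate} give
\[
\Phi-\Phi'\ge\kappa\Theta^4/7-\Theta^{7/2+o(1)}\ \text{ in case (A)},\qquad
\Phi-\Phi'\ge\kappa\Theta^2-\Theta^{3/2+o(1)}\ \text{ in case (B)}.
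\]

\emph{Step 3: the contradiction.} Suppose that $\EE$ and $\EE'$ hold, and that every $V_i$ has a copy in the first $3^r$ bits of $Z'$. Fix a fault $i$, and take $j$ and $s$ from (iii). By (i), $|\omega(j)-s|\le k$, so the window $Z_{j+1}^{j+L}$ lies in $V_i$. Let $j'$ be the corresponding index in the copy. Then $Z'_{>j'}$ passes $\TT_s(x)=\TT_{s+i'-i}(x')$, so $|\omega'(j')-(s+i'-i)|\le k$. By \eqref{eq:reg}, whenever $j+t$ is an index of $V_i$,
\begin{equation}\label{eq:sync}
\big|(\omega(j+t)-i)-(\omega'(j'+t)-i')\big|\le2k+2r^2\sqrt{|t|}.
\end{equation}
In particular, the copy contains every window of length $L$ in $Z'$ that starts while $\omega'$ is within $\Theta^7$ of $i'$.

In case (A), take $i$ to be the last fault. By \eqref{eq:reg} and \eqref{eq:sync}, the intervals $\{t:\omega(j+t)\in S\}$ and $\{t:\omega'(j'+t)\in S'\}$ differ in $O(r^2\Theta^{7/2})$ points. At their common points, the terms of $\Phi$ and $\Phi'$ are equal. So $|\Phi-\Phi'|\le\Theta^{7/2+o(1)}$, contradicting Step 2.

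In case (B), a nonzero term of $\Phi$ comes from a window that passes $\TT_{i-4k}(x)=\TT_{i'-4k}(x')$ for some fault $i$. By (i), this fault is unique and the window lies in $V_i$. Its copy in $Z'$ passes the same test, so by (i) for $x'$ it is counted in $\Phi'$. Conversely, every window counted in $\Phi'$ that passes this test lies in the copy of $V_i$, and its original is counted in $\Phi$. This is a bijection between the nonzero terms that preserves their values. So $\Phi=\Phi'$, again contradicting Step 2.
\end{proof}

\end{document}
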